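\documentclass{article}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\dx}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\weakly}{\rightharpoonup}
\DeclareMathOperator{\TV}{TV}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof of Well-Posedness for\\ Template-Based Image Reconstruction with a Source Term}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Template-based methods recover an image from sparse measurements by deforming a known one.
Neumayer and Topalovic added a source term that permits changes of topology.
They proved that the resulting model has minimizers, that these are stable under perturbations of the data, and that they converge as the noise vanishes.
Their argument imports three results on flows of diffeomorphisms and composition operators.
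In this paper, we give a short proof from textbook facts alone.
One inequality for the limiting distance of two trajectories supplies the two estimates that are needed for the flow, and one application of the direct method yields all three properties.
We use neither derivatives of the flow nor its uniform convergence.
The proof also covers the squared-norm data term, which violates one of the original hypotheses.
\end{abstract}

\section{Introduction}\label{sec:intro}
When a tomographic scan consists of only a few projections, the measurements do not determine the image, and prior knowledge has to fill the gap.
An earlier image of the same object, called the template, is one form of such knowledge.
A variational model built on it is a regularization method if it has three properties: existence of minimizers, stability with respect to the data, and convergence for vanishing noise.
For their model, these properties form the main theoretical result of Neumayer and Topalovic \cite[Thms.~3.2--3.4]{NT}.\footnote{Theorem numbers and comments on the hypotheses of \cite{NT} refer to its arXiv version.}
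We first recall the setting and the existing proofs.

\paragraph{Indirect image matching}
Fix a bounded domain $\Omega\subset\R^d$, a template $T\in L^2(\Omega)$, a Banach space $Y$, and a possibly nonlinear forward operator $K\colon L^2(\Omega)\to Y$.
Given $g\in Y$, one seeks an image $R$ that resembles $T$ and satisfies $K(R)\approx g$.
Deformations are generated by velocity fields in $\mathcal V\coloneqq L^2([0,1],V)$.
Here, $V$ is a Banach space that embeds continuously into $C_0^{1,\alpha}(\Omega,\R^d)$, the $C^{1,\alpha}$-closure of $C_c^\infty(\Omega,\R^d)$, for some $0<\alpha\le1$.
The particle that is located at $x$ at time $s$ moves according to
\begin{equation}\label{eq:flow}
\varphi_{s,v}(t,x)=x+\int_s^t v\bigl(r,\varphi_{s,v}(r,x)\bigr)\dx r,\qquad t\in[0,1].
\end{equation}
The deformed template is $T\circ\psi_v$, where $\psi_v\coloneqq\varphi_{1,v}(0,\cdot)$ is the inverse of $\varphi_{0,v}(1,\cdot)$.
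Reconstructions of this form were analyzed in \cite{CO,LNOS}, and a version with intensity changes along the trajectories in \cite{GCO}.

\paragraph{The model}
In \cite{NT}, a source $z\in L^2(\Omega)$ is added after the deformation.
For $u=(v,z)\in X\coloneqq\mathcal V\times L^2(\Omega)$, the reconstruction is $R_u\coloneqq T\circ\psi_v+z$, and one minimizes
\begin{equation}\label{eq:model}
J_{\lambda,g}(u)\coloneqq\mathcal D\bigl(K(R_u),g\bigr)+\lambda_1\mathcal E_1(v)+\lambda_2\mathcal E_2(z).
\end{equation}
The data term is a map $\mathcal D\colon Y\times Y\to[0,\infty)$, and $\lambda=(\lambda_1,\lambda_2)$ weights the nonnegative regularizers $\mathcal E_1$ and $\mathcal E_2$.

The difficulty in analyzing \eqref{eq:model} is to pass to the limit in $T\circ\psi_{v_n}$ when $v_n$ converges only weakly and $T$ is only square integrable.
Following \cite{LNOS}, this is done in \cite{NT} by combining the uniform convergence of the flows \cite[Thms.~1 and 9]{TY}, a uniform $C^{1,\alpha}$ bound for them \cite[Thm.~3.1.10]{Eff}, and a continuity result for compositions \cite[Cor.~3]{NPS}.
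The related analyses also import the convergence of the flows, see \cite[Thm.~5.3]{CO} and \cite[Prop.~3]{GCO}.
The direct proofs of this convergence that we know follow one of two routes.
The first applies Gr\"onwall's inequality for each $n$ and then shows that the remainder tends to zero uniformly in time \cite[Chap.~8]{You}.
The second extracts a limit curve with the Arzel\`a--Ascoli theorem and identifies it by uniqueness, as in \cite{LNO}.
For an $L^2$ template, either route has to be supplemented by a second estimate, which bounds the distortion of volume.

\paragraph{Contributions}
We take the limit \emph{before} applying Gr\"onwall's inequality.
This is possible because the Cauchy--Schwarz inequality replaces the time-dependent Lipschitz constants of all the $v_n$ by one number.
The result is the estimate
\[
\limsup_{n\to\infty}\,\bigl|\varphi_{s,v_n}(t,x)-\varphi_{s,v}(t,y)\bigr|\le L\,|x-y|\qquad\text{whenever }v_n\weakly v .
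\]
For $x=y$, it says that the flows converge pointwise.
For $v_n=v$, it says that they are Lipschitz, which bounds the distortion of volume.
These two facts suffice, so that equicontinuity, compactness of families of curves, Jacobians and H\"older estimates all disappear from the proof.
In the variational part, the three compactness arguments of \cite{NT} are replaced by one: in each theorem, the given sequence is a minimizing sequence of a fixed functional.

The individual tools are not new.
Comparing the fields along the limiting trajectory is the standard first step \cite{TY,You}, and combining the lemmas of Fatou and Gr\"onwall is a familiar device for differential equations.
Approximating $T$ by continuous functions is the usual way to prove composition results such as \cite[Cor.~3]{NPS}.
Stability is derived from uniform closeness of the functionals in \cite{AV,MST}, and stability and convergence are treated together in \cite[Thm.~2.5]{HHK}.
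Our contribution is the reduction to the estimate above, which gives a complete proof that invokes none of these results.

\paragraph{Outline}
Section~\ref{sec:prelim} proves the estimate and the continuity of the deformed template.
Section~\ref{sec:proper} deduces the three regularizing properties and treats the squared-norm data term with total variation regularization.
Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}
We write $[s,t]$ for the interval between $s$ and $t$, in either order.
Gr\"onwall's inequality is used in the following form: if $a,b\ge0$ and a bounded measurable $h\colon[0,1]\to[0,\infty)$ satisfies $h(t)\le a+b\int_{[s,t]}h\dx r$ for all $t$, then $h\le a\exp(b)$.

\paragraph{Flows}
Extend the elements of $V$ by zero outside $\Omega$.
After multiplying the norm of $V$ by a constant, we have
\begin{equation}\label{eq:lip}
|w(x)|\le\|w\|_V,\qquad |w(x)-w(y)|\le\|w\|_V\,|x-y|\qquad\text{for } w\in V,\ x,y\in\R^d .
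\end{equation}
Indeed, such bounds hold on $C_c^\infty(\Omega,\R^d)$ in terms of the $C^1$ norm, and they pass to the closure.
If $\|v\|_{\mathcal V}\le M$, then \eqref{eq:lip} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:CS}
\Bigl|\int_s^t\bigl(v(r,\xi(r))-v(r,\eta(r))\bigr)\dx r\Bigr|\le M\Bigl(\int_{[s,t]}|\xi-\eta|^2\dx r\Bigr)^{1/2}
\end{equation}
for all $\xi,\eta\in C([0,1],\R^d)$.

This also shows that the model is well defined.
By iterating \eqref{eq:CS}, the $k$-th power of the Picard map $\xi\mapsto x+\int_s^{\cdot}v(r,\xi(r))\dx r$ has Lipschitz constant at most $M^k/\sqrt{k!}$ on $C([0,1],\R^d)$.
Hence \eqref{eq:flow} has exactly one solution by Banach's fixed point theorem.
Uniqueness implies that $\varphi_{s,v}(t,\cdot)$ and $\varphi_{t,v}(s,\cdot)$ are mutually inverse.
They fix every point outside $\Omega$ and therefore map $\Omega$ onto itself.

\begin{lemma}\label{lem:key}
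Let $v_n\weakly v$ in $\mathcal V$, let $M$ bound the norms of $v$ and of all $v_n$, and set $L\coloneqq\sqrt2\exp(M^2)$.
Then, for all $s,t\in[0,1]$ and $x,y\in\R^d$,
\[
\limsup_{n\to\infty}\,\bigl|\varphi_{s,v_n}(t,x)-\varphi_{s,v}(t,y)\bigr|\le L\,|x-y|.
\]
\end{lemma}

\begin{proof}
Put $\xi_n\coloneqq\varphi_{s,v_n}(\cdot,x)$ and $\xi\coloneqq\varphi_{s,v}(\cdot,y)$.
By \eqref{eq:flow} and \eqref{eq:lip}, we have $|\xi_n-\xi|\le|x-y|+2M$.
Thus $e\coloneqq\limsup_n|\xi_n-\xi|$ is a bounded measurable function on $[0,1]$.
Now write
\[
\xi_n(t)-\xi(t)=x-y+\int_s^t\bigl(v_n(r,\xi_n(r))-v_n(r,\xi(r))\bigr)\dx r+\int_s^t(v_n-v)(r,\xi(r))\dx r .
\]
The last term is the image of $v_n-v\weakly0$ under a fixed bounded linear map $\mathcal V\to\R^d$, so it tends to zero.
We bound the other integral by \eqref{eq:CS} and take the upper limit.
Fatou's lemma for uniformly bounded functions gives
\[
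e(t)\le|x-y|+M\Bigl(\int_{[s,t]}e^2\dx r\Bigr)^{1/2}\qquad\text{for all }t\in[0,1].
\]
Hence $e(t)^2\le2|x-y|^2+2M^2\int_{[s,t]}e^2\dx r$, and Gr\"onwall's inequality yields $e\le L|x-y|$.
\end{proof}

\paragraph{Deformed templates}
We use the elementary fact that an $L$-Lipschitz map $\R^d\to\R^d$ increases Lebesgue outer measure by at most the factor $L^d$, see \cite[Secs.~2.2 and 2.4]{EG}.

\begin{theorem}\label{thm:template}
Let $M>0$ and $L\coloneqq\sqrt2\exp(M^2)$. Then
\begin{equation}\label{eq:bound}
\|f\circ\psi_v\|_2\le L^{d/2}\|f\|_2\qquad\text{for }f\in L^2(\Omega),\ \|v\|_{\mathcal V}\le M.
\end{equation}
Moreover, $v_n\weakly v$ in $\mathcal V$ implies $T\circ\psi_{v_n}\to T\circ\psi_v$ in $L^2(\Omega)$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:key} for the constant sequence $v_n=v$ shows that $\psi_v$ and $\psi_v^{-1}$ are $L$-Lipschitz.
Therefore $|\psi_v^{-1}(A)|\le L^d|A|$ for every Borel set $A\subset\Omega$.
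Consequently, $f\circ\psi_v$ is well defined almost everywhere and satisfies \eqref{eq:bound}.

Now let $v_n\weakly v$, and choose $M$ to bound all their norms.
Lemma~\ref{lem:key} with $x=y$ shows that $\psi_{v_n}\to\psi_v$ pointwise.
For $f\in C_c(\Omega)$, dominated convergence gives $f\circ\psi_{v_n}\to f\circ\psi_v$ in $L^2(\Omega)$.
Applying \eqref{eq:bound} to $T-f$, we obtain
\[
\limsup_{n\to\infty}\|T\circ\psi_{v_n}-T\circ\psi_v\|_2\le2L^{d/2}\|T-f\|_2 .
\]
The right-hand side is arbitrarily small because $C_c(\Omega)$ is dense in $L^2(\Omega)$.
\end{proof}

\section{Regularizing Properties}\label{sec:proper}

\paragraph{General case}
Let $\mathcal V$ be reflexive, as it is when $V$ is a Hilbert space.
To include the total variation, we allow $\mathcal E_1$ and $\mathcal E_2$ to take the value $+\infty$, provided that each is finite somewhere.
We impose the six conditions of \cite[Sec.~3]{NT}, except that we do not need $K$ to be norm-continuous.
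Lower semi-continuity (lsc) is meant in the sequential sense.
\begin{enumerate}
\item\label{c:K} Whenever $f_n\weakly f$ in $L^2(\Omega)$, also $K(f_n)\weakly K(f)$ in $Y$.
\item\label{c:D} The map $\mathcal D$ is weakly lsc in its first argument and continuous in its second.
\item\label{c:zero} The equation $\mathcal D(f,g)=0$ forces $f=g$.
\item\label{c:tri} For some $C>0$ and all $f,g,h\in Y$, we have $|\mathcal D(f,h)-\mathcal D(f,g)|\le C\,\mathcal D(g,h)$.
\item\label{c:coer} If $\|v_n\|_{\mathcal V}\to\infty$, then $\mathcal E_1(v_n)\to\infty$.
If $g\in Y$, $\{f_n\}$ is bounded in $L^2(\Omega)$ and $\|z_n\|_2\to\infty$, then $\mathcal D(K(f_n+z_n),g)+\mathcal E_2(z_n)\to\infty$.
\item\label{c:reg} Both regularizers are weakly lsc.
\end{enumerate}

The direct method is used only in the next lemma.
It admits $\lambda=0$, in which case $J_{0,g}(u)=\mathcal D(K(R_u),g)$.

\begin{lemma}\label{lem:direct}
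Let $\lambda_1,\lambda_2\ge0$ and $g\in Y$.
Let $u_n=(v_n,z_n)$ be a minimizing sequence of $J_{\lambda,g}$ for which $\mathcal E_1(v_n)$ and $\mathcal E_2(z_n)$ are bounded.
Then a subsequence converges weakly to a minimizer of $J_{\lambda,g}$.
\end{lemma}

\begin{proof}
Since $\inf J_{\lambda,g}<\infty$, the data term is bounded along the sequence as well.
Condition~\ref{c:coer} bounds $v_n$, then \eqref{eq:bound} bounds $f_n\coloneqq T\circ\psi_{v_n}$, and then Condition~\ref{c:coer} bounds $z_n$.
By reflexivity, $u_n\weakly u^*$ along a subsequence.
Theorem~\ref{thm:template} gives $R_{u_n}\weakly R_{u^*}$ along it, so Conditions~\ref{c:K}, \ref{c:D} and \ref{c:reg} imply $J_{\lambda,g}(u^*)\le\liminf_nJ_{\lambda,g}(u_n)=\inf J_{\lambda,g}$.
\end{proof}

\begin{theorem}[Existence]\label{thm:exist}
If $\lambda_1,\lambda_2>0$, then $J_{\lambda,g}$ attains its infimum for every $g\in Y$.
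\end{theorem}

\begin{proof}
Take a minimizing sequence with finite values.
Since $\lambda_1,\lambda_2>0$, both regularizers are bounded along it, and Lemma~\ref{lem:direct} applies.
\end{proof}

The other two properties rest on one comparison.
If $u_h$ minimizes $J_{\lambda,h}$, then Condition~\ref{c:tri} gives
\begin{equation}\label{eq:compare}
J_{\lambda,g}(u_h)\le J_{\lambda,h}(u_h)+C\,\mathcal D(g,h)\le J_{\lambda,h}(u)+C\,\mathcal D(g,h)\qquad\text{for all }u\in X .
\end{equation}

\begin{theorem}[Stability]\label{thm:stab}
Let $\lambda_1,\lambda_2>0$, let $g_n\to g$ in $Y$ with $\mathcal D(g,g)=0$, and let $u_n$ minimize $J_{\lambda,g_n}$.
Then a subsequence of $\{u_n\}$ converges weakly to a minimizer of $J_{\lambda,g}$.
\end{theorem}

\begin{proof}
Take $h=g_n$ in \eqref{eq:compare}.
By Condition~\ref{c:D}, the right-hand side tends to $J_{\lambda,g}(u)$ for every $u\in X$.
Hence $\{u_n\}$ is a minimizing sequence of $J_{\lambda,g}$ with finite values, and Lemma~\ref{lem:direct} applies as before.
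\end{proof}

\begin{theorem}[Vanishing noise]\label{thm:conv}
Suppose that $g=K(R_{\hat u})$ for some $\hat u=(\hat v,\hat z)\in X$ at which both regularizers are finite.
Let $\gamma_1,\gamma_2\colon(0,\infty)\to(0,\infty)$ satisfy
\[
\gamma_1(\delta)\to0,\qquad\delta/\gamma_1(\delta)\to0,\qquad\gamma_2(\delta)/\gamma_1(\delta)\to c\in(0,\infty)\qquad\text{as }\delta\to0.
\]
Let $0<\delta_n\to0$ and $\mathcal D(g,g_n)\le\delta_n$, and let $u_n$ minimize $J_{\lambda_n,g_n}$, where $\lambda_n=(\lambda_{1,n},\lambda_{2,n})\coloneqq(\gamma_1(\delta_n),\gamma_2(\delta_n))$.
Then a subsequence of $\{u_n\}$ converges weakly to some $u^*$ with $K(R_{u^*})=g$.
\end{theorem}

\begin{proof}
Take $\lambda=\lambda_n$, $h=g_n$ and $u=\hat u$ in \eqref{eq:compare}.
For a constant $B$ independent of $n$, this gives
\[
J_{\lambda_n,g}(u_n)\le(1+C)\delta_n+\lambda_{1,n}\mathcal E_1(\hat v)+\lambda_{2,n}\mathcal E_2(\hat z)\le B\lambda_{1,n}.
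\]
The three summands of $J_{\lambda_n,g}(u_n)$ are nonnegative.
Hence $J_{0,g}(u_n)\to0$, $\mathcal E_1(v_n)\le B$, and $\mathcal E_2(z_n)\le B\lambda_{1,n}/\lambda_{2,n}\to B/c$.
Lemma~\ref{lem:direct} with $\lambda=0$ provides a weak subsequential limit $u^*$ with $J_{0,g}(u^*)=0$.
By Condition~\ref{c:zero}, $K(R_{u^*})=g$.
\end{proof}

This completes the proof of \cite[Thms.~3.2--3.4]{NT}.
The finiteness assumption in Theorem~\ref{thm:conv} is automatic for the real-valued regularizers with which the general model is stated there.
Two further hypotheses deserve a comment.

\begin{remark}
The reflexivity of $\mathcal V$ and the identity $\mathcal D(g,g)=0$ are not listed in \cite{NT}, but the proofs there use both: the first to extract weakly convergent subsequences, the second to obtain $\mathcal D(g,g_n)\to0$.
Neither can be omitted.
To see this, take $|\Omega|=1$, $T=0$, $Y=\R$, $K(f)=\int_\Omega f\dx x$, $\mathcal E_2=\|\cdot\|_2^2$ and $\lambda=(\frac12,\frac12)$, so that $v$ and $z$ decouple.

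If $\mathcal V$ is not reflexive, James' theorem provides $\ell\in\mathcal V^*$ of norm one that does not attain its norm.
Then $\mathcal E_1(v)=\|v\|_{\mathcal V}^2-2\ell(v)+1$ does not attain its infimum $0$.
With $\mathcal D(a,b)=|a-b|$, Conditions~\ref{c:K}--\ref{c:reg} hold and existence fails.

For the second hypothesis, take $\mathcal E_1=\|\cdot\|_{\mathcal V}^2$ and
\[
\mathcal D(a,b)=2-\frac{2|(a-1)b|}{(a-1)^2+b^2},\qquad\mathcal D(1,0)=2.
\]
This function is separately continuous with values in $[1,2]$, so Conditions~\ref{c:K}--\ref{c:reg} hold.
For $g=0$, the only minimizer is $(0,0)$.
For $g_n=1/n$, the pair $(0,1-1/n)$ has objective value below $3/2$, which forces $|K(z_n)-1|\le4/n$ for every minimizer $(v_n,z_n)$.
Hence stability fails.
\end{remark}

\paragraph{Specific setting}
The main example in \cite{NT} has $\Omega=(0,1)^2$, $V=H_0^3(\Omega,\R^2)$,
\[
\mathcal D(f,g)=\tfrac12\|f-g\|_Y^2,\qquad\mathcal E_1(v)=\tfrac12\int_0^1|v(t,\cdot)|_{H^3}^2\dx t,\qquad\mathcal E_2=\TV,
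\]
and a bounded linear operator $K$ with $K(1)\neq0$.
Conditions~\ref{c:K}--\ref{c:zero} are clear.
The functional $\mathcal E_1$ is the square of an equivalent norm on $\mathcal V$, and hence coercive and weakly lsc.
The total variation is weakly lsc on $L^2(\Omega)$ and satisfies the Poincar\'e--Wirtinger inequality $\|z-\bar z\|_2\le c_\Omega\TV(z)$, where $\bar z$ is the mean of $z$, see \cite[Chap.~6]{BL}.
Together with
\[
|\bar z|\,\|K(1)\|_Y\le\|K(f+z)-g\|_Y+\|g\|_Y+\|K\|\bigl(\|f\|_2+\|z-\bar z\|_2\bigr),
\]
this shows that bounds on $\|f\|_2$, $\mathcal D(K(f+z),g)$ and $\TV(z)$ imply a bound on $\|z\|_2$.
Thus Conditions~\ref{c:coer} and \ref{c:reg} hold.

Contrary to what is stated in \cite{NT}, Condition~\ref{c:tri} fails here: for $g\ne0$, the difference $\mathcal D(tg,0)-\mathcal D(tg,g)=(t-\frac12)\|g\|_Y^2$ is unbounded in $t$.
Our proof uses this condition only through \eqref{eq:compare}, so the usual relaxation for powers of norms (compare \cite[Rem.~2.10]{HHK}) closes the gap.
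For every $\theta>1$, the triangle inequality and Young's inequality give $\mathcal D(f,g)\le\theta\,\mathcal D(f,h)+\frac{\theta}{\theta-1}\mathcal D(g,h)$.
In place of \eqref{eq:compare}, we obtain
\[
J_{\lambda,g}(u_h)\le\theta J_{\lambda,h}(u)+\tfrac{\theta}{\theta-1}\,\mathcal D(g,h)\qquad\text{for all }u\in X.
\]
In Theorem~\ref{thm:stab}, letting first $n\to\infty$ and then $\theta\to1$ again shows that $\{u_n\}$ is a minimizing sequence.
In Theorem~\ref{thm:conv}, the choice $\theta=2$ only changes the constant $B$.
Hence all three theorems hold in this setting.

\section{Conclusions}\label{sec:concl}
The regularizing properties of the model \eqref{eq:model} follow from the trajectory estimate in Lemma~\ref{lem:key}, the density of continuous functions, and the comparison \eqref{eq:compare}.
The embedding of $V$ into $C_0^{1,\alpha}(\Omega,\R^d)$ entered only through \eqref{eq:lip}.
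The same proof therefore applies to any Hilbert space $V$ that embeds continuously into the bounded Lipschitz fields on $\R^d$ that vanish outside $\Omega$.

\end{document}
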